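# Logarithmic Regret without Gaps or Good Representations in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds that improve on $\sqrt n$ in linear Markov decision processes (MDPs) rely on a positive minimum gap, or on margin, curvature and diversity conditions. We show that typical problems need none of these. In every linear MDP with finitely many actions and non-redundant features, on an arbitrary state space, an efficient algorithm has expected regret $O(\ln n)$ for Lebesgue almost every reward parameter. We then determine the optimal order of the regret at almost every parameter, with matching upper and lower bounds. In particular, constant regret is attainable exactly when the optimal features span the feature space and an explicit inverse-gap integral is finite. Finally, we give a finite-time counterpart with polynomial constants. If the reward of each action at each step is shifted once by a random number of size $\sigma$, then LSVI-UCB has regret $\mathrm{poly}(d,H,K,\ln n)/\sigma$ in every linear MDP.

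## 1 Introduction

In a linear MDP, rewards and transition probabilities are linear in known $d$-dimensional features of the state and action (Jin et al., 2020). Linear contextual bandits are the case of horizon $H=1$. The worst-case regret over $n$ episodes is of order $\sqrt n$, but a given problem can be much easier.

Building on Hao et al. (2020), Papini et al. (2021a) explained this through *good* representations, those whose optimal features span the whole space (the HLS condition). They suggested that the idea could extend to low-rank reinforcement learning. Papini et al. (2021b) carried out that extension under the name UniSOFT.

The constant-regret theory assumes that all suboptimality gaps exceed some $\Delta_{\min}>0$. This excludes many of the problems for which features are used. If the state space is connected, the features are continuous, and some action is optimal in one state but not in another, then $\Delta_{\min}=0$. It has not been known how fast one can learn a linear MDP that has neither a gap nor a good representation.

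We make the following contributions. **1)** We give an efficient algorithm with regret $O(\ln n)$ for every transition model and almost every reward parameter. **2)** We show that the optimal order of the regret, at almost every parameter, is
$$
1+\mathbf 1\{\text{UniSOFT fails}\}\ln n+\mathbb E^\star\sum_{h,a}\min\Big\{\frac{\|z_h(x_h,a)\|^2}{\Delta_h(x_h,a)},\ \sqrt n\,\|z_h(x_h,a)\|\Big\}.
$$
Here $\Delta_h$ is the gap of an action, $z_h$ is the difference between its features and the optimal features, and $\mathbb E^\star$ averages over optimal trajectories. **3)** We deduce a necessary and sufficient condition for constant regret on general state spaces. **4)** We prove that LSVI-UCB has polylogarithmic regret, with polynomial constants, after a small random perturbation of only $KH$ numbers.

**Related work.** Under a minimum gap, He et al. (2021) bound the regret of LSVI-UCB by $\widetilde O(d^3H^5/\Delta_{\min})$. With a gap, constant regret holds under UniSOFT (Papini et al., 2021b), and without UniSOFT at a fixed confidence level (Zhang et al., 2024). General theories of instance optimality also require separated decisions (Dong and Ma, 2023; Wagenmaker and Foster, 2023). Without a gap, Hu et al. (2021) obtain fast offline rates from a margin condition. Duan and Wainwright (2024) obtain logarithmic regret from stability and curvature conditions.

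For bandits, asymptotically optimal algorithms are known for finitely many contexts (Hao et al., 2020; Tirinzoni et al., 2020). Logarithmic regret is known for continuous contexts under margin and diversity conditions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Song and Zhou, 2022).

We borrow several ideas. The use of Alexandrov's theorem to obtain generic second-order behavior is classical in optimization. Lower bounds that allow a null set of exceptions go back to Le Cam (1953) and Rissanen (1986). Section 5 is a smoothed analysis in the sense of Spielman and Teng (2004). It conditions as in the isolation lemma (Mulmuley et al., 1987) and uses strong optimism (Simchowitz and Jamieson, 2019). Kannan et al. (2018) perturb every context afresh, which creates diversity. Our perturbation is drawn once and leaves features and transitions unchanged.

## 2 Preliminaries

The MDP has a standard Borel state space $\mathcal X$, actions $[K]$ with $K\ge2$, horizon $H$ and initial distribution $\rho$. The features $\phi_h(x,a)\in\mathbb R^d$ are known and satisfy $\|\phi_h\|\le1$. Transitions are $P_h(\cdot\mid x,a)=\langle\phi_h(x,a),\mu_h(\cdot)\rangle$ for $h<H$, where $\mu_h$ is an unknown vector of finite signed measures. We set $\mu_H=0$.

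The reward at step $h$ is $r_h(x,a)=\langle\phi_h(x,a),\theta_h\rangle$ plus independent standard Gaussian noise. The unknown reward parameter is $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^p$, where $p=dH$. "Almost every $\theta$" refers to Lebesgue measure, with everything else fixed and arbitrary.

For a policy $\pi$, let $g_\pi=(\mathbb E_\pi\phi_h(x_h,a_h))_{h\le H}$. Define
$$
J(\theta)=\max_\pi\langle g_\pi,\theta\rangle,\qquad \mathrm{reg}_\theta(\pi)=J(\theta)-\langle g_\pi,\theta\rangle .
$$
The function $J$ is convex and $\sqrt H$-Lipschitz. An algorithm picks a Markov policy $\pi_t$ before episode $t$, and its regret is $R_n(\theta)=\mathbb E_\theta\sum_{t\le n}\mathrm{reg}_\theta(\pi_t)$.

Let $Q_h^\star,V_h^\star$ be the optimal values and $\Delta_h=V_h^\star-Q_h^\star$ the gaps. Telescoping gives
$$
\mathrm{reg}_\theta(\pi)=\mathbb E_\pi\sum_h\Delta_h(x_h,a_h).\tag{1}
$$
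Let $\pi_\theta$ be the optimal policy that breaks ties by smallest index, and let $\mathbb E^\star=\mathbb E_{\pi_\theta}$. Write $\phi_h^\star(x)$ for the features that it selects, and put
$$
z_h(x,a)=\phi_h(x,a)-\phi_h^\star(x),\qquad \Sigma_h=\mathbb E^\star[\phi_h^\star(x_h)\phi_h^\star(x_h)^{\mathsf T}].
$$
Let $U_h$ be the range of $\Sigma_h$, let $U=U_1\times\dots\times U_H$, and let $\Pi$ be the orthogonal projection onto $U$.

In Sections 3 and 4 the representation is **non-redundant**: under the uniformly random policy, each $\mathbb E[\phi_h\phi_h^{\mathsf T}]$ is nonsingular. Any representation becomes non-redundant when restricted to the span of its reachable features, provided the learner is told that span. Dimensions may then depend on $h$, which changes nothing below. A non-redundant representation is **UniSOFT** at $\theta$ if $U=\mathbb R^p$. For $H=1$ this is HLS.

We use the standard observation that Bellman errors can be moved into the reward.

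**Proposition 1.** *For $w\in\mathbb R^p$, put $V_h^w(x)=\max_a\langle\phi_h(x,a),w_h\rangle$, $V_{H+1}^w=0$, and $\vartheta(w)_h=w_h-\int V_{h+1}^w\,d\mu_h$. Then $\langle\phi_h,w_h\rangle$ is the optimal action-value function for the reward parameter $\vartheta(w)$. The map $\vartheta$ is a bi-Lipschitz bijection of $\mathbb R^p$.*

Indeed, the definition of $\vartheta$ is the Bellman equation. Its inverse is $w_h=\theta_h+\int V_{h+1}^\star\,d\mu_h$. Both $V^w$ and $V^\star$ are Lipschitz in their parameters, uniformly in the state.

## 3 Regular Rewards

We first identify the properties that replace gap and diversity assumptions. Fix $\theta$, write $g=g_{\pi_\theta}$, and define
$$
D(v)=J(\theta+v)-J(\theta)-\langle g,v\rangle,\qquad \Gamma(s)=\max_{\|v\|\le s}D(v),\qquad \gamma_k=4^k\,\Gamma(2^{-k}).
$$
The function $D$ is convex, nonnegative and $2\sqrt H$-Lipschitz.

**Definition 1.** The parameter $\theta$ is *regular* if there are $C,r>0$ such that

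- **(R1)** $D(v)\le C\|v\|^2$ for all $v$;
- **(R2)** $J(\theta+\omega)=J(\theta)$ for all $\omega\in U^\perp$ with $\|\omega\|\le r$.

By (R1), estimation errors have a quadratic cost. By (R2), the directions that the optimal policy does not reveal need only be known to a fixed accuracy.

**Lemma 1.** *In every linear MDP, almost every $\theta$ is regular.*

Next we express $\Gamma$ through the gaps. Let
$$
W_n(\theta)=\mathbb E^\star\sum_{h,a}\min\Big\{\frac{\|z_h(x_h,a)\|^2}{\Delta_h(x_h,a)},\ \sqrt n\,\|z_h(x_h,a)\|\Big\},
$$
where terms with $z_h=0$ are zero. The symbol $\asymp$ hides positive factors that do not depend on $n$.

**Lemma 2.** *At a regular $\theta$, we have $1+W_n\asymp1+\sum_{1\le k\le\log_4n}\gamma_k$. In particular, $W_n=O(\ln n)$.*

Both lemmas are proved in App. A.

## 4 The Optimal Order of the Regret

### 4.1 The FLAT Algorithm

Our algorithm explores until the estimated value is flat over a confidence ellipsoid, and then acts greedily. It uses least-squares value iteration (LSVI) with shifted rewards.

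Given episodes indexed by $i$, with features $\phi_h^i$ and rewards $y_h^i$, let $\Lambda_h=I+\sum_i\phi_h^i\phi_h^{i\mathsf T}$ and $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_H)$. For $u\in\mathbb R^p$, the procedure LSVI$(u)$ computes, for $h=H,\dots,1$,
$$
w_h=u_h+\Lambda_h^{-1}\sum_i\phi_h^i\big(y_h^i+V_{h+1}^w(x_{h+1}^i)\big).
$$

> **Algorithm 1 (FLAT).** Let $\alpha=9\sqrt p$, and let $c_0=c_0(d,H)$ be the constant in App. B. Play one uniformly random episode and call it $B_0$. Keep a separate list of uniformly random episodes, initially empty. In epoch $k=1,2,\dots$:
>
> **1.** For $m=0,k,2k,4k,\dots$:
> - Play the uniform policy until the list has at least $m$ episodes. The dataset consists of its first $m$ episodes and $B_{k-1}$.
> - Set $\hat\theta_h=\Lambda_h^{-1}\sum_i\phi_h^iy_h^i$, $\;L=3+\max_h\|\hat\theta_h\|$ and $\beta=c_0L\sqrt k$.
> - Let $\hat J(u)$ be the average, over the initial states of $B_{k-1}$, of the function $V_1^w$ computed by LSVI$(u)$.
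> - Leave the loop if $m\ge k^2$, or if both tests hold:
>   **(a)** $\lambda_{\min}(\Lambda)\ge\alpha^2\beta^2$;
>   **(b)** $\hat J(u)\le\hat J(0)+1/k$ for the $2p$ shifts $u=\pm\alpha\beta\Lambda^{-1/2}e_j$.
>
> **2.** Play the greedy policy $\hat\pi_k$ of LSVI$(0)$ for $4^k$ episodes, and call them $B_k$.

FLAT runs in polynomial time and switches policy $O(\ln n)$ times. It needs neither $n$ nor any bound on $\theta$ or $\mu$.

**Theorem 1.** *At every regular $\theta$, and hence at almost every $\theta$, there is $C<\infty$ such that FLAT satisfies, for all $n$,*
$$
R_n(\theta)\le C\big(1+W_n(\theta)+\mathbf 1\{\text{UniSOFT fails at }\theta\}\ln n\big).
$$
*In particular, $R_n(\theta)=O(\ln n)$.*

**Proof sketch (full proof in App. B).** By Prop. 1, $\hat\pi_k$ is exactly optimal for the true transitions and a perturbed reward $\theta+v$. Thus errors in the transitions, which are not assumed generic, are controlled by the regularity of $\theta$. Test (b) ensures that the component of $v$ in $U^\perp$ is harmless. By (R2), the test passes with $O(k)$ uniform episodes. The previous batch makes $\|\Pi v\|$ of order $2^{-k}$, so epoch $k$ costs about $\gamma_k$.

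### 4.2 A Matching Lower Bound

Call an algorithm *consistent* if, for almost every $\theta$, its regret is $o(n^s)$ for all $s>0$.

**Theorem 2.** *Fix any algorithm, even one that knows $\rho$ and the transitions. For almost every $\theta$ there are $c,C>0$ such that, for all $n$:*

1. *$R_n(\theta)\ge c\,W_n(\theta)-C$;*
2. *if the algorithm is consistent and UniSOFT fails at $\theta$, then $R_n(\theta)\ge c\ln n-C$.*

The proof is in App. C. Thus FLAT is within a constant factor, and an additive constant, of every consistent algorithm at almost every parameter.

### 4.3 Constant Regret

**Corollary 1.** *FLAT has bounded regret at every $\theta$ where the representation is UniSOFT and*
$$
\mathbb E^\star\sum_{h,a}\frac{\|\phi_h(x_h,a)-\phi_h^\star(x_h)\|^2}{\Delta_h(x_h,a)}<\infty.\tag{2}
$$
*Conversely, for any consistent algorithm, almost every $\theta$ at which its regret is bounded satisfies both conditions.*

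**Comparison with existing bounds.** Papini et al. (2021a,b) obtain constant regret from a good representation and a minimum gap. For gapless bandits with a good representation, Papini et al. (2021a) prove an $O(\ln^2n)$ bound under a margin condition with exponent above $2$. Corollary 1 identifies (2) as the exact replacement for the gap. When optimal features are unique, any margin exponent above $1$ implies it.

**Example.** Take $H=1$, $x\in[0,1]$, and two actions with features $\pm(1,-x)/\sqrt2$. Let $\theta$ be a positive multiple of $(\xi,1)$ with $\xi\in(0,1)$. The gap is proportional to $|x-\xi|$, and HLS holds unless $\rho$ is a point mass. For almost every such $\theta$, the optimal regret has order

- $1$, if $\rho$ has finite support;
- $\ln n$, if $\rho$ is uniform;
- $\ln\ln n$, if each point $i2^{-k}\in(0,1)$ with $i$ odd has mass proportional to $2^{-k}k^{-2}$.

The last case also shows that the exceptional null set cannot be removed.

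**Proposition 2.** *In the third case of the example, for every algorithm and every $s<1/2$, the set of such $\theta$ with $R_n(\theta)=O(n^s)$ is meagre.*

## 5 Finite-Time Guarantees for LSVI-UCB

The constant in Theorem 1 must depend on the instance. Two actions with features $\pm n^{-1/2}$ force regret of order $\sqrt n$ at horizon $n$, even for a random $\theta$. We now show that perturbing each action separately gives uniform bounds for a standard algorithm.

Non-redundancy is not needed in this section. We assume $|r_h|\le1$, $\|\theta_h\|\le d$ and $\|\int f\,d\mu_h\|\le d\|f\|_\infty$, which is weaker than the usual normalization.

Let $\iota=\ln(2dHKn)$ and $\bar\beta=c_1dH\sqrt\iota$, with $c_1$ a large absolute constant. Before each episode, LSVI-UCB (Jin et al., 2020) uses all past data to compute, from $\bar V_{H+1}=0$,
$$
\bar w_h=\Lambda_h^{-1}\sum_i\phi_h^i\big(y_h^i+\bar V_{h+1}(x_{h+1}^i)\big),\qquad
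\bar Q_h=\langle\phi_h,\bar w_h\rangle+2\bar\beta\|\phi_h\|_{\Lambda_h^{-1}} .
$$
Here $\bar V_h$ is $\max_a\bar Q_h$ clipped to $[-H,H]$. The algorithm plays an action that maximizes $\bar Q_h$.

### 5.1 Removing the Minimum-Gap Assumption

Small gaps are harmless when nearly optimal actions carry little information beyond what optimal actions already provide.

**Definition 2.** Let $\chi_h(\varepsilon)$ be the least $\chi\in[0,1]$ such that, for every policy $\pi$ and every matrix $M\succeq0$,
$$
\mathbb E_\pi\sum_a\|\phi_h(x_h,a)\|_M^2\,\mathbf 1\{0<\Delta_h(x_h,a)\le\varepsilon\}\le\chi\Big(\mathbb E_\pi\|\phi_h^\star(x_h)\|_M^2+\frac{\operatorname{tr}M}{n}\Big).
$$
Set $\chi_h(\varepsilon)=1$ if there is no such number. With $\mathcal S=\{2^j/n:j\ge1\}\cap(0,4H]$, the *tie coefficient* is $\kappa=\sum_h\sum_{\varepsilon\in\mathcal S}\chi_h(\varepsilon)/\varepsilon$.

**Theorem 3.** *For an absolute constant $C$, LSVI-UCB satisfies $R_n\le Cd^3H^4\iota^2\kappa+3H$.*

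Since $\kappa\le2H/\Delta_{\min}$, this recovers the bound of He et al. (2021) up to logarithms. Unlike $1/\Delta_{\min}$, the coefficient $\kappa$ is small on average in every linear MDP.

### 5.2 Smoothed Rewards

Fix the features, the transitions and functions $r_h^0$. Let
$$
r_h(x,a)=r_h^0(x,a)+b_{h,a},
$$
where the $KH$ numbers $b_{h,a}$ are independent, with densities bounded by $1/\sigma$. They are drawn once and are unknown to the learner. We assume that the resulting MDP is almost surely linear and normalized as above. For a linear $r^0$, this can be arranged by appending $K$ action indicators to the features and rescaling.

**Theorem 4.** *For an absolute constant $C$, we have $\mathbb E_b[\kappa]\le CKd^3H\iota^2/\sigma$. Hence LSVI-UCB, without knowing $\sigma$, satisfies*
$$
\mathbb E_b[R_n]\le\frac{C\,K\,d^6H^5\,\iota^4}{\sigma}.
$$

**Proof sketch (full proof in App. D).** As $b_{h,a}$ grows, the set of states where $a$ is optimal grows, and so does the information that these states carry. Information cannot grow by a large factor very often, so $\chi_h(\varepsilon)$ is usually small.

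The difficulty in an MDP is that the distribution of $x_h$ also depends on $b_{h,a}$, through earlier decisions. It might concentrate on near ties. We therefore treat all policies at once. Products of a state density and a quadratic form in the features lie in a space of dimension $d^3$. On that space we replace the usual log-determinant by the log-volume of a convex body.

### 5.3 Discussion

The exponent of $\sigma$ is optimal. A learner can add its own perturbation at a cost of $O(H\sigma n)$. A bound $\sigma^{-s}\,\mathrm{polylog}(n)$ with $s<1$ would thus contradict the minimax rate $\sqrt n$. Some logarithms are also needed, since the Bayes regret of multi-armed bandits with smooth priors has order $\ln^2n$ (Lai, 1987).

Both parts of the paper bear on representation selection. Suppose several candidates are all realizable and non-redundant. A basis of the intersection of their spans is then a linear representation, and it is a surjective linear image of each candidate. It is UniSOFT whenever some candidate is, and Theorems 1 and 2 apply to it. If only one unknown candidate is realizable, Theorem 4 applies to the concatenation of all of them, at a polynomial cost in their number.

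## 6 Conclusion

For almost every reward, a linear MDP with finitely many actions can be learned with logarithmic regret. A good representation is needed only to go below $\ln n$, and $W_n$ determines how far below one can go.

Our results have limits. Theorems 1 and 2 determine the order in $n$, not the leading constant. The constant for FLAT can be exponential in $H$, because it explores uniformly. The polynomial in Theorem 4 is unlikely to be optimal. Whether similar guarantees hold when features are learned from an infinite class remains open.

# Appendix

In Apps. A–C, the positive constants $c,C$ may depend on the MDP and on $\theta$, but not on $n$ or $k$. In App. D they are absolute.

## A Properties of Regular Rewards

### A.1 Proof of Lemma 1

Alexandrov's theorem states that a finite convex function on $\mathbb R^p$ has a second-order Taylor expansion at almost every point (Evans and Gariepy, 2015, Sec. 6.4). At such a point the subgradient $g$ is the gradient of $J$, so $D(v)=O(\|v\|^2)$ near zero. Since $D$ is Lipschitz, (R1) follows.

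For (R2), we first show that $U$ takes only countably many values as $\theta$ varies. Let $\nu_h$ be the law of $\phi_h(x_h,a_h)$ under the uniform policy. Its law under any other policy is at most $K^H\nu_h$. The space $U_h$ is the smallest subspace that contains $\phi_h^\star(x_h)$ almost surely. Hence $\nu_h(U_h\setminus U')>0$ for every proper subspace $U'$ of $U_h$.

It follows that, if $\dim U_h=j$, then $j$ independent draws from $\nu_h$ span exactly $U_h$ with positive probability. These events are disjoint for distinct $j$-dimensional subspaces, so only countably many subspaces occur.

Fix one possible value $U\ne\mathbb R^p$. Any $\theta$ with this value has $g\in U$. For $\omega\in U^\perp$ we get $J(\theta+\omega)\ge\langle g,\theta+\omega\rangle=J(\theta)$. Thus $\theta$ minimizes $J$ on the affine space $\theta+U^\perp$.

On each such affine space the minimizers form a closed convex set, whose boundary in that space has measure zero. The union of these boundaries is Borel: it is the closed set of all such minimizers, minus the closed sets on which (R2) holds with $r=1,\frac12,\frac13,\dots$. By Fubini's theorem it is null. A countable union over $U$ finishes the proof. ∎

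### A.2 Proof of Lemma 2

Let $w=\vartheta^{-1}(\theta)$ and $w'=\vartheta^{-1}(\theta+v)$. Since $D(v)=\mathrm{reg}_{\theta+v}(\pi_\theta)$, identity (1) at $\theta+v$ gives
$$
D(v)=\mathbb E^\star\sum_h\max_a\big\{\langle z_h(x_h,a),w_h'-w_h\rangle-\Delta_h(x_h,a)\big\}.
$$
Every maximum is nonnegative. Put $G(s)=\mathbb E^\star\sum_h\max_a\{s\|z_h\|-\Delta_h\}$, and let $\ell\ge1$ be a Lipschitz constant for $\vartheta$ and its inverse. For every $\theta$,
$$
\Gamma(s)\le G(\ell s),\qquad G(s)\le2p\,\Gamma(\ell\sqrt d\,s).\tag{3}
$$
The first bound is Cauchy–Schwarz. For the second, use $\|z_h\|\le\sqrt d\,\|z_h\|_\infty$ and sum over the $2p$ choices $w'=w\pm\sqrt d\,s\,e_j$.

For $F\ge0$ and $A\ge1$, a change of variables gives $\int_0^nF(At^{-1/2})\,dt\le A^2\int_0^nF(t^{-1/2})\,dt$. Therefore
$$
T_n:=\int_0^n\Gamma(t^{-1/2})\,dt\asymp\int_0^nG(t^{-1/2})\,dt .
$$
For $z\neq0$ and $t_0=\min\{n,\|z\|^2/\Delta^2\}$,
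$$
\int_0^n\big(t^{-1/2}\|z\|-\Delta\big)_+dt=2\|z\|\sqrt{t_0}-\Delta t_0\in\big[\|z\|\sqrt{t_0},\,2\|z\|\sqrt{t_0}\big].
$$
The maximum and the sum of $K$ nonnegative terms differ by at most a factor $K$. Hence $T_n\asymp W_n$. Finally, $\frac34\gamma_{k+1}\le T_{4^{k+1}}-T_{4^k}\le3\gamma_k$, and (R1) bounds all the $\gamma_k$. ∎

### A.3 Nearly Optimal Policies

**Lemma 3.** *At a regular $\theta$ there is $\varepsilon_0>0$ with the following properties.*

1. *For all $v$, $\mathrm{reg}_\theta(\pi_{\theta+v})\le D(2v)$.*
2. *If $\mathrm{reg}_\theta(\pi)\le\varepsilon_0$, then $\mathbb E_\pi[\phi_h\phi_h^{\mathsf T}\mathbf 1\{\phi_h\in U_h\}]\succeq\Sigma_h/2$ for all $h$.*
3. *If $\|v\|\le1$, $D(8v)\le\varepsilon_0$ and $\|\Pi v\|\le\varepsilon_0$, then $\mathrm{reg}_\theta(\pi_{\theta+v})\le\Gamma(4\|\Pi v\|)$.*

*Proof.* **1.** Let $\pi=\pi_{\theta+v}$. For every $u$ we have $D(u)\ge\langle g_\pi-g,u\rangle-\mathrm{reg}_\theta(\pi)$, with equality at $u=v$. Thus $D(2v)\ge2D(v)+\mathrm{reg}_\theta(\pi)$.

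**2.** By (3) and (R1), $G(s)/s\to0$ as $s\to0$. So, almost surely under $\pi_\theta$, every action with $z_h\ne0$ has a positive gap.

Equal features give equal transitions. We can therefore couple $\pi$ and $\pi_\theta$ until they first select different features. By (1), the probability that this ever happens is at most
$$
\sum_h\mathbb P_{\pi_\theta}\big(\exists a:\ z_h(x_h,a)\ne0,\ \Delta_h(x_h,a)<\delta\big)+\mathrm{reg}_\theta(\pi)/\delta .
$$
Choosing first $\delta$ and then $\varepsilon_0$ makes this arbitrarily small. The matrix in the claim is then arbitrarily close to $\Sigma_h$. Both are supported on $U_h$, where $\Sigma_h$ is positive definite.

**3.** The set $\mathcal C=\{\omega\in U^\perp:D(\omega)=0\}$ is closed and convex. By (R2) it contains the ball of radius $r$ in $U^\perp$. By compactness, any point of $U^\perp$ with norm at most $8$ and small enough $D$ lies within distance $r$ of $\mathcal C$.

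Put $\omega=v-\Pi v$. Then $D(8\omega)\le C\varepsilon_0$. For small $\varepsilon_0$, the point $8\omega$ is thus a sum of two elements of $\mathcal C$, so $4\omega\in\mathcal C$. Convexity gives
$$
D(2v)\le\tfrac12D(4\omega)+\tfrac12D(4\Pi v)\le\Gamma(4\|\Pi v\|),
$$
and part 1 applies. ∎

## B Regret of FLAT

### B.1 Concentration

Let $\mathcal V_h=\{\max_a\langle\phi_h(\cdot,a),w\rangle:\ \sup_{x,a}|\langle\phi_h(x,a),w\rangle|\le1\}$. Consider $m$ independent episodes of a fixed policy, with reward noises $\eta_h^i$ and their own matrices $\Lambda_h$. Their *noise level* is
$$
\begin{aligned}
Z={}&\sum_h\Big\|\sum_i\phi_h^i\eta_h^i\Big\|_{\Lambda_h^{-1}}
+\sum_{h<H}\sup_{f\in\mathcal V_{h+1}}\Big\|\sum_i\phi_h^i\big(f(x_{h+1}^i)-P_hf(x_h^i,a_h^i)\big)\Big\|_{\Lambda_h^{-1}}\\
&+\sup_{f\in\mathcal V_1}\frac1{\sqrt m}\Big|\sum_i\Big(f(x_1^i)-\int f\,d\rho\Big)\Big| .
\end{aligned}
$$
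We set $Z=0$ if $m=0$.

**Lemma 4.** *There is $C_0$, depending only on $d$ and $H$, such that $\mathbb P(Z>C_0s)\le e^{-s^2}$ for all $s\ge1$.*

*Proof.* Fix $h$ and condition on all the pairs $(x_h^i,a_h^i)$. The noises and next states are then independent across episodes. For each coordinate $j$, the coefficients $c_i=\langle e_j,\Lambda_h^{-1/2}\phi_h^i\rangle$ satisfy $\sum_ic_i^2\le1$. So $\sum_ic_i\eta_h^i$ is Gaussian with variance at most one.

By Hoeffding's inequality, the process $f\mapsto\sum_ic_i(f(x_{h+1}^i)-P_hf(x_h^i,a_h^i))$ has sub-Gaussian increments in the supremum norm. The class $\mathcal V_{h+1}$ contains $0$. It is a $1$-Lipschitz image of the unit ball of a normed space of dimension at most $d$, so its covering numbers satisfy $N(\varepsilon)\le(3/\varepsilon)^d$.

Dudley's inequality (Vershynin, 2018, Thm. 8.1.6) bounds the supremum of the absolute value of this process by an absolute multiple of $\int_0^1\sqrt{\ln N(\varepsilon)}\,d\varepsilon+s$, with probability $1-2e^{-s^2}$. The last term of $Z$ is handled in the same way, with $c_i=m^{-1/2}$. A union bound over $j$ and $h$ concludes. ∎

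The algorithm uses $c_0=3C_0H^{3/2}$.

### B.2 Proof of Theorem 1

View the list of uniform episodes as a prefix of an infinite i.i.d. sequence. Let $\lambda_0>0$ be a lower bound on the eigenvalues in the non-redundancy condition. Let $A_k$ be the event on which all of the following hold.

- The noise levels of $B_{k-1}$, and of every prefix of the list that epoch $k$ may use, are at most $C_0\sqrt{2k}$.
- For all $m\ge C_1k$, the first $m$ uniform episodes have block Gram matrix at least $\lambda_0mI/2$.
- If $\mathrm{reg}_\theta(\hat\pi_{k-1})\le\varepsilon_0$, the block Gram matrix of $B_{k-1}$ is at least $c4^k\Pi$.

The episodes of $B_{k-1}$ are i.i.d. given $\hat\pi_{k-1}$. For $C_1$ large enough, Lemma 4, Lemma 3(2) and entrywise Hoeffding bounds give $\mathbb P(A_k^c)\le Cke^{-2k}$. Below, $k$ exceeds a deterministic threshold. Earlier epochs cost a constant.

**Step 1: regression errors.** Work on $A_k$ and fix a value of $m$ in the loop. Let $Z$ be the sum of the noise levels of the two parts of the dataset. Choose $S$ with $\|\int f\,d\mu_h\|\le S\|f\|_\infty$ for all $h$, and put $\zeta=Z+S+\|\theta\|$. Then $\zeta\le3C_0\sqrt k$.

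The joint matrix $\Lambda_h$ dominates that of each part, so $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\zeta$. Whenever $\lambda_{\min}(\Lambda)\ge\zeta^2$, it follows that
$$
2+\max_h\|\theta_h\|\le L\le4+\max_h\|\theta_h\|.\tag{4}
$$
Thus test (a) implies (4) and $\beta\le C\sqrt k$. Conversely, (a) holds whenever $\lambda_{\min}(\Lambda)\ge C_2k$, for a suitable constant $C_2$.

Assume (a), and let $w$ be the output of LSVI$(u)$ for some $\|u\|\le1$. This covers all the shifts in test (b). Write $\vartheta(w)=\theta+u+v(u)$. Then
$$
\Lambda_hv_h(u)=\sum_i\phi_h^i\big(\eta_h^i+V_{h+1}^w(x_{h+1}^i)-P_hV_{h+1}^w(x_h^i,a_h^i)\big)-\theta_h-\int V_{h+1}^w\,d\mu_h .
$$
Suppose that $\|v_j(u)\|\le1$ for all $j>h$. By (4), $\|\vartheta(w)_j\|\le L$ for these $j$. Prop. 1 then gives $V_{h+1}^w\in HL\,\mathcal V_{h+1}$, or $V_{h+1}^w=0$ if $h=H$. Hence $\|v_h(u)\|_{\Lambda_h}\le HL\zeta$, and (a) gives $\|v_h(u)\|\le1$.

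Backward induction, together with the last term of the noise level, yields
$$
\|v(u)\|_\Lambda\le H^{3/2}L\zeta\le\beta,\qquad
\big|\hat J(u)-J(\theta+u+v(u))\big|\le C\sqrt k\,2^{-k}.\tag{5}
$$

**Step 2: the selected policy is nearly optimal.** Let $m_k$ be the value at which the loop stops, and let $v=v(0)$ at that value. Then $\hat\pi_k=\pi_{\theta+v}$. We claim that, on $A_k$, test (a) holds at $m_k$ and
$$
\|v\|\le1,\qquad D(8v)\le C/k.\tag{6}
$$

If $m_k\ge k^2$, then $\lambda_{\min}(\Lambda)\ge\lambda_0k^2/2$. So (a) holds, $\|v\|\le C/\sqrt k$, and (R1) gives (6).

Otherwise both tests passed, and (a) and (5) give $\|v\|\le1$. In coordinates where $\|\cdot\|_\Lambda$ is Euclidean, the convex hull of the $2p$ points $u+v(u)$ has support function at least $\alpha\beta/\sqrt p-\beta=8\beta$ in every unit direction. The hull therefore contains $\pm8v$.

Put $f(s)=J(\theta+sv)$. Test (b), (5) and convexity give $f(\pm8)\le f(1)+3/k$. Since $f(1)\le\frac78f(0)+\frac18f(8)$, we get $f(1)\le f(0)+\frac3{7k}$. Hence
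$$
D(8v)\le D(8v)+D(-8v)=f(8)+f(-8)-2f(0)\le7/k .
$$
This proves (6). By Lemma 3(1) and convexity, $\mathrm{reg}_\theta(\hat\pi_k)\le C/k\le\varepsilon_0$ on $A_k$.

**Step 3: the loop stops early.** On $A_{k-1}\cap A_k$, Step 2 for epoch $k-1$ gives $\Lambda\succeq c4^k\Pi$ for every $m$.

Let $m\ge C_3k$, with $C_3$ a large constant. Then $\Lambda\succeq\lambda_0mI/2$, so (a) holds. For $u=0$ and for every tested shift, the vector $q=u+v(u)$ has $\|q\|_\Lambda\le(\alpha+1)\beta$. Thus $\|q\|\le r$ if $C_3$ is large enough, and $\|\Pi q\|\le C\sqrt k\,2^{-k}$.

By (R2), $J(\theta+q-\Pi q)=J(\theta)$. With (5), this gives $|\hat J(u)-J(\theta)|\le C\sqrt k\,2^{-k}$, so (b) holds. Consequently $m_k\le2C_3k$. Under UniSOFT we have $\Pi=I$, the same argument applies at $m=0$, and $m_k=0$.

By episode $n$, at most $N=1+\lfloor\log_4n\rfloor$ epochs have begun. The list then has at most $\max_{k\le N}m_k$ episodes. Since $m_k\le2k^2$ always, its expected length is at most
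$$
C+CN\,\mathbf 1\{\text{UniSOFT fails}\}+\sum_k2k^2\,\mathbb P(A_{k-1}^c\cup A_k^c).
$$
The series converges, and every episode costs at most a constant.

**Step 4: greedy episodes.** Failures of $A_{k-1}\cap A_k$ cost at most $C\sum_k4^kke^{-2k}<\infty$ in total.

On $A_{k-1}\cap A_k$, (5) gives $\|\Pi v\|\le C2^{-k}\zeta\le\varepsilon_0$. By (6) and Lemma 3(3),
$$
\mathrm{reg}_\theta(\hat\pi_k)\le\Gamma(2^{-k}Y_k),\qquad Y_k=C(1+\bar Z_k).
$$
Here $\bar Z_k$ is the sum of the noise levels of $B_{k-1}$ and of the prefixes of lengths $k,2k,4k,\dots$ up to $2C_3k$. The number of terms is bounded, so Lemma 4 gives $\sup_k\mathbb EY_k^4<\infty$. Splitting $Y_k$ into dyadic ranges,
$$
4^k\,\mathbb E\,\Gamma(2^{-k}Y_k)\le C\sum_{i\ge0}16^{-i}\,4^k\,\Gamma(2^{i-k})=C\sum_{i\ge0}4^{-i}\gamma_{k-i}.
$$
By (R1), $\gamma_j\le C$ for every integer $j$. The sum over $k\le N$ is therefore at most $C(1+\sum_{k=1}^N\gamma_k)$. Lemma 2 bounds this by $C(1+W_n)$. ∎

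## C Lower Bounds

The laws of $n$ episodes under $\theta$ and $\theta+v$ satisfy
$$
\mathrm{KL}=\tfrac12\,\mathbb E_\theta\sum_{t\le n}\sum_h\langle\phi_h^t,v_h\rangle^2,\qquad
\int\min\{d\mathbb P_\theta,d\mathbb P_{\theta+v}\}\ge\tfrac12e^{-\mathrm{KL}}.\tag{7}
$$
These are the chain rule and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Chs. 14–15). In particular, for $t\le n$ and $\|v\|\le2/\sqrt n$,
$$
\mathbb E_\theta\,\mathrm{reg}_\theta(\pi_t)+\mathbb E_{\theta+v}\,\mathrm{reg}_{\theta+v}(\pi_t)\ge\tfrac12e^{-2}\inf_\pi\big\{\mathrm{reg}_\theta(\pi)+\mathrm{reg}_{\theta+v}(\pi)\big\}.\tag{8}
$$

### C.1 Proof of Theorem 2(1)

Inequality (8) shows that regret is incurred either at $\theta$ or close to it. The next lemma shows that, summed over scales, regret close to $\theta$ is also paid at almost every $\theta$.

**Lemma 5.** *Let $F_k:\mathbb R^p\to[0,1]$ for $k\ge1$. Let $F_k^\sharp(\theta)$ be the supremum of $\inf_BF_k$ over balls $B$ of radius $2^{-k-1}$ contained in $B(\theta,2^{1-k})$. There is $C_p$, depending only on $p$, such that for almost every $\theta$,*
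$$
\sup_N\sum_{k\le N}\big(F_k^\sharp(\theta)-C_pF_k(\theta)\big)<\infty .
$$

*Proof.* We use the standard shifted dyadic grids. For $s\in\{0,\frac13\}^p$, the cubes $2^{-j}([0,1)^p+i+(-1)^js)$, $i\in\mathbb Z^p$, form nested partitions $\mathcal D_j^s$. Every set of diameter less than $2^{-j}/3$ lies in a cube of some $\mathcal D_j^s$. In particular, $B(\theta,2^{1-k})$ lies in a cube of some $\mathcal D_{k-4}^s$.

Fix an integer $l$ with $2^{-l}\sqrt p\le\frac12$. Let $Y_k^s(\theta)$ be the infimum of $F_k$ over the cube of $\mathcal D_{k+l}^s$ that contains $\theta$. Every ball of radius $2^{-k-1}$ contains such a cube. With conditional expectations denoting Lebesgue averages,
$$
Y_k^s\le F_k,\qquad F_k^\sharp\le2^{(l+4)p}\sum_s\mathbb E[Y_k^s\mid\mathcal D_{k-4}^s].
$$

Fix $s$ and restrict $k$ to one residue class modulo $l+4$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$
\exp\sum_{k\le N}\big(\tfrac12\mathbb E[Y_k^s\mid\mathcal D_{k-4}^s]-Y_k^s\big)
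$$
is a nonnegative supermartingale on each cube of $\mathcal D_{-3}^s$. It is therefore bounded almost everywhere. Summing over residue classes and over $s$ proves the claim. ∎

Let $F_k(\theta)=\min\{1,R_{4^k}(\theta)-R_{4^{k-1}}(\theta)\}$, and fix a regular $\theta$. For every $\pi$ and $v$,
$$
\tfrac78\mathrm{reg}_\theta(\pi)+\tfrac18\mathrm{reg}_{\theta+v}(\pi)\ge\tfrac78J(\theta)+\tfrac18J(\theta+v)-J(\theta+v/8)=\tfrac18D(v)-D(v/8).
$$
Let $v^*$ maximize $D$ on $B(0,2^{-k})$. By convexity, $D\ge\Gamma(2^{-k})$ on a half-space whose boundary passes through $v^*$. That half-space contains a ball of radius $2^{-k-1}$ inside $B(v^*,2^{-k})\subseteq B(0,2^{1-k})$. On this ball,
$$
\tfrac18D(v)-D(v/8)\ge\tfrac18\Gamma(2^{-k})-\Gamma(2^{-k-2})=4^{-k-2}(2\gamma_k-\gamma_{k+2}).
$$

Now sum (8) over $4^{k-1}<t\le4^k$. Either the regret in this block is at least $c(2\gamma_k-\gamma_{k+2})$ at $\theta$, or it is that large at $\theta+v$ for every $v$ in the ball. The $\gamma_k$ are bounded, so after decreasing $c$,
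$$
F_k(\theta)+F_k^\sharp(\theta)\ge c\,(2\gamma_k-\gamma_{k+2}).
$$
Sum over $k\le\log_4n$ and apply Lemma 5. For almost every $\theta$ we obtain $R_n(\theta)\ge c\sum_{1\le k\le\log_4n}\gamma_k-C$. Lemma 2 concludes. ∎

### C.2 Proof of Theorem 2(2)

This part is a change of measure of Lai–Robbins type, as in Papini et al. (2021a,b), with (R2) in place of the gap.

Let $h$ be the first step with $U_h\ne\mathbb R^d$. Identify $U_h^\perp$ with a subspace of the $h$-th block of $\mathbb R^p$. Only countably many such subspaces occur. By Fubini's theorem we may thus assume that $\theta$ is regular, and that the regret is subpolynomial at $\theta$ and at $\theta+\omega$ for almost every $\omega\in U_h^\perp$.

Under any policy, the law of $x_h$ is absolutely continuous with respect to its law under $\pi_\theta$. This is clear for $h=1$. For $h>1$, let $E$ be null under $\pi_\theta$. Then $\langle\phi_{h-1}^\star,\mu_{h-1}(E)\rangle=0$ almost surely. Since $U_{h-1}=\mathbb R^d$, this forces $\mu_{h-1}(E)=0$.

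Fix a nonzero $\omega\in U_h^\perp$ and put $q=\|\omega\|/r$. Almost surely under $\pi_\theta$, and hence under every policy,
$$
|\langle\phi_h(x_h,a),\omega\rangle|\le q\,\Delta_h(x_h,a)\quad\text{for all }a.\tag{9}
$$
Otherwise, deviating from $\pi_\theta$ at step $h$ alone would give $J(\theta\pm\omega/q)>J(\theta)$ for one of the signs, contradicting (R2).

By non-redundancy and absolute continuity, $\pi_\theta$ has positive probability of reaching a state where some action has $\langle\phi_h,\omega\rangle\ne0$. Hence $J(\theta+s\omega)>J(\theta)$ for some real $s$. This inequality defines an open set. We can therefore choose $\omega\in U_h^\perp$ so that $\delta=J(\theta+\omega)-J(\theta)>0$ and the regret at $\theta+\omega$ is subpolynomial.

By (9), every policy satisfies $\mathrm{reg}_{\theta+\omega}(\pi)\ge\delta-q\,\mathrm{reg}_\theta(\pi)$. Let $E_n$ be the event $\sum_{t\le n}\mathrm{reg}_\theta(\pi_t)\ge\delta n/(2q)$. Markov's inequality gives
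$$
\mathbb P_\theta(E_n)+\mathbb P_{\theta+\omega}(E_n^c)\le\frac{2qR_n(\theta)+2R_n(\theta+\omega)}{\delta n}\le n^{-1+o(1)}.
$$
By (7), $\mathrm{KL}\ge(1-o(1))\ln n$. By (9) and (1), $\mathrm{KL}\le\frac12q\|\omega\|R_n(\theta)$. ∎

### C.3 Consequences

**Proof of Corollary 1.** We have $(s\|z\|-\Delta)_+\le s^2\|z\|^2/(4\Delta)$, so (2) and (3) imply (R1). Under UniSOFT, (R2) is vacuous. Moreover, $W_n$ increases to the left side of (2). The two claims now follow from Theorems 1 and 2. ∎

**The example.** Here $W_n\asymp\int\min\{|x-\xi|^{-1},\sqrt n\}\,d\rho$, which gives the first two cases.

In the third case, let $\delta_k(\xi)$ be the distance from $\xi$ to the nearest atom of level $k$. That atom contributes at most $Ck^{-2}2^{-k}/\delta_k(\xi)$. These terms are summable for almost every $\xi$, because their $2/3$-th powers have summable integrals over $\xi$. For $k\ge2$, the remaining atoms of level $k$ contribute order $k^{-2}\min\{k,\ln n\}$. The total has order $\ln\ln n$.

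**Proof of Proposition 2.** Each $R_n$ is continuous in $\theta$. So the sets $\{\theta:R_n(\theta)\le jn^s\text{ for all }n\}$, $j\in\mathbb N$, are closed. Suppose one of them contains an open set of the parameters under consideration. That open set contains a $\theta$ whose threshold $\xi$ is an atom of $\rho$.

Apply (8) to the pair $\theta\pm n^{-1/2}e_1$. Their regrets after $n$ episodes sum to at least $c\rho(\{\xi\})\sqrt n$, which is a contradiction for large $n$. Each of the closed sets is therefore nowhere dense among these parameters. ∎

## D Regret of LSVI-UCB

### D.1 Proof of Theorem 3

With probability at least $1-1/n$, in every episode and for all $h,x,a$,
$$
\big|\langle\phi_h,\bar w_h\rangle-r_h-P_h\bar V_{h+1}\big|\le\bar\beta\|\phi_h\|_{\Lambda_h^{-1}}.\tag{10}
$$
This is the confidence bound of Jin et al. (2020, Lemmas B.3–B.4). We recall why it holds with our noise and normalization.

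With probability $1-1/(2n)$, all noises are at most $C\sqrt\iota$ in absolute value, so $\|\bar w_h\|\le CnH\sqrt\iota$. The possible functions $\bar V_{h+1}$ are parametrized by such a vector and by the matrix $4\bar\beta^2\Lambda_{h+1}^{-1}$. They admit a $1/n$-net in the supremum norm of log-size $Cd^2(\iota+\ln c_1)$.

The self-normalized inequality (Abbasi-Yadkori et al., 2011, Thm. 1), with a union bound over the net, bounds the $\Lambda_h^{-1}$-norm of the regression noise by $CdH\sqrt{\iota+\ln c_1}$. The ridge bias is at most $d(H+1)$. Their sum is at most $\bar\beta$ when $c_1$ is large.

Fix an episode in which (10) holds. This event is determined before the episode starts. Let $\pi$ be the policy played, and put $e_h=\bar Q_h-Q_h^\star$ and $\delta_h=\bar V_h-V_h^\star$. Backward induction gives $0\le\delta_h\le2H$ and
$$
\bar\beta\|\phi_h\|_{\Lambda_h^{-1}}+P_h\delta_{h+1}\le e_h\le3\bar\beta\|\phi_h\|_{\Lambda_h^{-1}}+P_h\delta_{h+1}.\tag{11}
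$$
Let $m=\int\delta_{h+1}\,d\mu_h$ and $M=\bar\beta^2\Lambda_h^{-1}+mm^{\mathsf T}$. Since $P_h\delta_{h+1}=\langle\phi_h,m\rangle\ge0$,
$$
\|\phi_h\|_M^2\le e_h^2\le10\|\phi_h\|_M^2,\qquad\operatorname{tr}M\le Cd\bar\beta^2.\tag{12}
$$
The played action maximizes $\bar Q_h$. For an optimal action $a^\star$ at $x_h$, this gives
$$
e_h(x_h,a_h)\ge\Delta_h(x_h,a_h)+e_h(x_h,a^\star).\tag{13}
$$

Write $\mathcal E_h=\mathbb E_\pi\,e_h(x_h,a_h)^2$. By (12) and (13), $\mathbb E_\pi\|\phi_h^\star(x_h)\|_M^2\le\mathcal E_h$. For $\varepsilon\in\mathcal S$, with all functions evaluated at $(x_h,a_h)$,
$$
\mathbb E_\pi\big[\Delta_h\mathbf 1\{\varepsilon/2<\Delta_h\le\varepsilon\}\big]
\le\frac2\varepsilon\,\mathbb E_\pi\big[e_h^2\,\mathbf 1\{0<\Delta_h\le\varepsilon\}\big]
\le\frac{20\chi_h(\varepsilon)}\varepsilon\Big(\mathcal E_h+\frac{Cd\bar\beta^2}n\Big).\tag{14}
$$
The first step uses (13). The second is trivial if $\chi_h(\varepsilon)=1$. Otherwise it follows from (12) and Definition 2.

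Next, $\delta_h(x_h)\le e_h(x_h,a_h)$. Unrolling (11) and applying Jensen's inequality gives
$$
\mathcal E_h\le9\bar\beta^2H\sum_{j=1}^H\mathbb E_\pi\|\phi_j(x_j,a_j)\|_{\Lambda_j^{-1}}^2 .
$$
For each $j$, the realized squared norms sum over $n$ episodes to at most $2d\ln(1+n)$, by the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11).

Summing (14) over $\varepsilon$, $h$ and the episodes, and taking expectations, gives at most $C\kappa\,dH^2\bar\beta^2\iota$. In (1), gaps of size at most $1/n$ add at most $H$ in total. Failures of (10) add at most $2H$. ∎

### D.2 Proof of Theorem 4

For a seminorm $N$ on $\mathbb R^q$, let $\mathcal Z(N)=\{y:\langle y,f\rangle\le N(f)\text{ for all }f\}$. This is the symmetric convex set with support function $N$.

**Lemma 6.** *Let $N$ be a norm and $N'$ a seminorm, and put $s=\max_{f\ne0}N'(f)/N(f)$. Then $\operatorname{vol}\mathcal Z(N+N')\ge(1+s)\operatorname{vol}\mathcal Z(N)$.*

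*Proof.* Assume $s>0$. Choose $f$ attaining the maximum, and $y\in\mathcal Z(N')$ with $\langle y,f\rangle=N'(f)$. Then $\mathcal Z(N+N')\supseteq\mathcal Z(N)+[-y,y]$.

A chord $[y_0,y_0+ty]$ of $\mathcal Z(N)$ satisfies $t\langle y,f\rangle\le2N(f)$, so $t\le2/s$. Adding $[-y,y]$ multiplies its length by $(t+2)/t\ge1+s$. Integrate over the lines parallel to $y$. ∎

Fix $h$, and set $\mu_0=\rho\,e_1$ to cover the first step. Under any policy, $x_h$ has law $\langle\lambda,\mu_{h-1}\rangle$ for some vector $\lambda$ with $\|\lambda\|\le1$.

Let $\bar\mu$ be the sum of the total variation measures of the coordinates of $\mu_{h-1}$. Its mass is at most $d^2$. Define
$$
\psi(x,a)=\frac{d\mu_{h-1}}{d\bar\mu}(x)\otimes\phi_h(x,a)\otimes\phi_h(x,a)\in\mathbb R^{d^3},
$$
so that $\|\psi\|\le1$ almost everywhere. For $M\succeq0$, the vector $f=\lambda\otimes M$ has $\|f\|\le\operatorname{tr}M$. For every measurable set $E$ of states,
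$$
\mathbb E_\pi\big[\|\phi_h(x_h,a)\|_M^2\,\mathbf 1\{x_h\in E\}\big]=\int_E|\langle\psi(x,a),f\rangle|\,d\bar\mu.\tag{15}
$$

Fix $a$ and condition on all perturbations except $b_{h,a}$. The function $V_{h+1}^\star$ does not depend on $b_{h,a}$. Hence $\Delta_h(x,a)=(\tau(x)-b_{h,a})_+$, for a function $\tau$ that is now fixed. For $t\in\mathbb R$, define
$$
N_t(f)=\frac{\|f\|}{Kn}+\int_{\{\tau\le t\}}|\langle\psi(x,a),f\rangle|\,d\bar\mu,\qquad
\Phi(t)=\ln\operatorname{vol}\mathcal Z(N_t).
$$
The function $\Phi$ is nondecreasing. Each $\mathcal Z(N_t)$ lies between the Euclidean balls of radii $1/(Kn)$ and $1/(Kn)+d^2$. So the total increase of $\Phi$ is at most $d^3\ln(1+d^2Kn)\le Cd^3\iota$.

Let $s_a=\max_{f\ne0}\,(N_{t+\varepsilon}(f)-N_t(f))/N_t(f)$, evaluated at $t=b_{h,a}$. The numerator is a seminorm. Lemma 6 and the bound on the density of $b_{h,a}$ give
$$
\mathbb E\min\{1,s_a\}\le2\,\mathbb E\ln(1+s_a)\le\frac2\sigma\int_{\mathbb R}\big(\Phi(t+\varepsilon)-\Phi(t)\big)\,dt\le\frac{Cd^3\iota\,\varepsilon}\sigma.\tag{16}
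$$

By (15) and the definition of $s_a$, for all $\pi$ and $M$ simultaneously,
$$
\mathbb E_\pi\big[\|\phi_h(x_h,a)\|_M^2\mathbf 1\{0<\Delta_h(x_h,a)\le\varepsilon\}\big]
\le s_a\Big(\mathbb E_\pi\big[\|\phi_h(x_h,a)\|_M^2\mathbf 1\{\Delta_h(x_h,a)=0\}\big]+\frac{\operatorname{tr}M}{Kn}\Big).
$$
At each fixed state, a tie between actions has probability zero. By Fubini's theorem, almost surely the optimal action is unique at $\bar\mu$-almost every state. Summing the last display over $a$ therefore shows that
$$
\chi_h(\varepsilon)\le\min\{1,\max_as_a\}\le\sum_a\min\{1,s_a\}.
$$
By (16), $\mathbb E_b\,\chi_h(\varepsilon)\le CKd^3\iota\varepsilon/\sigma$. Since $|\mathcal S|\le C\iota$, the bound on $\mathbb E_b[\kappa]$ follows.

Theorem 3 now gives the regret bound. Its additive term $3H$ is absorbed, because $|r_h|\le1$ forces $\sigma\le2$. ∎
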